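# Comparing the numbers of metastable states of Ising spin glasses on different graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which graphs of a given degree carry the most and the fewest 1-spin-stable states of an Ising spin glass with Gaussian couplings. Graphs are compared by the annealed exponent $f=N^{-1}\ln\langle N_s\rangle$. We prove that passing from a bipartite graph to any finite cover cannot increase $f$, while passing from any graph to its bipartite double cover cannot decrease it. We then show that, for every sufficiently large $K$, the complete bipartite graph is the only connected $K$-regular graph that maximizes $f$, and the complete graph is the only one that minimizes it. The first inequality also orders certain lattices and ladders, and shows that two published estimates cannot both hold within their stated errors.

## I. Introduction

The ruggedness of the energy landscape of a spin glass is commonly measured by the number $N_s$ of configurations that are stable against every single spin flip. For $N$ Ising spins on a graph $G$, with independent standard Gaussian couplings on the edges, put

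$$f(G)=\frac1N\ln\langle N_s\rangle .$$

For large $N$ this exponent tends to $\ln(4/\pi)$ on a chain [1] and to $0.1992\ldots$ in the SK model [2,3]. Rigorous mean-field calculations can be found in [4,5], and formal expansions in the inverse coordination number in [2,3]. Waclaw and Burda [6] estimated the exponent to four or five digits for Cayley trees, lattices and ladders. They found it to be almost, but not entirely, determined by the degree.

In this paper we ask what governs the sign of the remaining differences, and which graphs of a given degree are extreme. To our knowledge these questions have not been considered. We obtain three results, all for finite simple graphs without isolated vertices. First, if $G$ is bipartite and $\tilde G$ is any finite cover of $G$, then

$$f(\tilde G)\le f(G). \tag{1}$$

Second, if $G$ is arbitrary and $\hat G$ is its bipartite double cover, then

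$$f(\hat G)\ge f(G). \tag{2}$$

Third, there is a constant $K_0$ such that every $K$-regular graph $G$ with $K\ge K_0$, whatever its size, satisfies

$$f(\mathcal K_{K+1})\le f(G)\le f(\mathcal K_{K,K}). \tag{3}$$

Here $\mathcal K_{K+1}$ is the complete graph and $\mathcal K_{K,K}$ the complete bipartite graph. Equality holds in (3) only for disjoint unions of copies of the respective graph. We also verify (3) for $K=2$. We do not prove it for $3\le K<K_0$.

Inequalities of these types are known for other models. The analogue of (1) was proved by Ruozzi [7] for binary log-supermodular models and by Csikvári [8] for matchings. For independent sets, the analogue of (2) is due to Zhao [9], who used it to extend Kahn's upper bound [10] to non-bipartite graphs. We use (2) in the same way. The corresponding lower bound is due to Cutler and Radcliffe [11]. Our proofs of (1) and (2) are different from these, and rest on a sign pattern preserved by the heat equation.

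## II. Derivation of the covering inequalities

Let $A$ be the adjacency matrix and $k_i$ the degrees. The energy is $-\sum_{i<j}A_{ij}J_{ij}\sigma_i\sigma_j$. The substitution $J_{ij}\to\sigma_i\sigma_jJ_{ij}$ shows that all configurations are stable with the same probability. Hence

$$\langle N_s\rangle=2^N\Pr(X_i>0\text{ for all }i),\qquad X_i=k_i^{-1/2}\sum_jA_{ij}J_{ij}. \tag{4}$$

The vector $X$ is centered Gaussian, with covariance

$$\Sigma=I+M,\qquad M_{ij}=A_{ij}/\sqrt{k_ik_j}.$$

The Tanaka–Edwards integral used in [6] is the Fourier representation of (4).

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We replace the step function by $w(x)=\Phi(x/\delta)$, with $\delta>0$, and define

$$u(t,m)=\ln\mathbb E\prod_iw(m_i+\sqrt t\,X_i),\qquad 0\le t\le1,\quad m\in\mathbb R^N .$$

As $\delta\to0$, $u(1,0)$ tends to $N(f(G)-\ln2)$. Write

$$p=\nabla u,\qquad H=-\nabla^2u,\qquad R=\Sigma H .$$

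The function $u$ is smooth, and the heat equation for $e^u$ reads

$$\partial_tu=-\tfrac12\operatorname{tr}R+\tfrac12\,p^T\Sigma p. \tag{5}$$

In Appendix A we show that $H$ is bounded, and that on a bipartite graph

$$s_is_jR_{ij}(t,m)\le0\qquad\text{for all }i\ne j\text{ and all }t,m. \tag{6}$$

Here $s_i=\pm1$ labels the two sides. The vertices $i,j$ need not be neighbors.

An $n$-fold cover of $G$ is a graph $\tilde G$ with an $n$-to-one map $\pi$ onto the vertices of $G$, which sends the neighbors of each vertex $a$ bijectively to the neighbors of $\pi(a)$. We mark quantities belonging to $\tilde G$ with a tilde. Let $\Pi$ be the $nN\times N$ matrix with $\Pi_{ai}=1$ if $\pi(a)=i$, and zero otherwise. Then

$$\tilde\Sigma\Pi=\Pi\Sigma,\qquad \Pi^T\Pi=nI .$$

We compare the two systems through the function

$$v(t,y)=\tilde u(t,y)-n\,u(t,\Pi^Ty/n),\qquad y\in\mathbb R^{nN}.$$

The argument of $u$ consists of the averages of $y$ over the fibers of $\pi$. Since $\ln w$ is concave, $v(0,y)\le0$, with equality when $y$ is constant on each fiber.

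We have $\nabla v=\tilde p-\Pi p$ and $\nabla^2v=-\tilde H+\Pi H\Pi^T/n$. Equation (5) gives

$$\partial_tv=\tfrac12\left(n\operatorname{tr}R-\operatorname{tr}\tilde R\right)+b\cdot\nabla v,\qquad b=\tfrac12\tilde\Sigma(\tilde p+\Pi p).$$

Because $\Pi\Sigma\Pi^T=\Pi\Pi^T\tilde\Sigma$, we also have

$$\operatorname{tr}\left(\Pi\Sigma\Pi^T\nabla^2v\right)=n\operatorname{tr}R-\operatorname{tr}\tilde R-T,\qquad T=\sum_{a\ne a',\ \pi(a)=\pi(a')}\tilde R_{aa'} .$$

Thus $v$ solves a linear parabolic equation with a source:

$$\partial_tv=\tfrac12\operatorname{tr}\left(\Pi\Sigma\Pi^T\nabla^2v\right)+b\cdot\nabla v+\tfrac12T .$$

Both $b$ and $\nabla v$ are Lipschitz in $y$, uniformly in $t$, because $H$ and $\tilde H$ are bounded. We may therefore apply Itô's formula to $v(1-s,Y_s)$, where

$$dY_s=b(1-s,Y_s)\,ds+\Pi\Sigma^{1/2}d\xi_s,\qquad Y_0=0,$$

and $\xi$ is a Brownian motion in $\mathbb R^N$. The result is

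$$\tilde u(1,0)-n\,u(1,0)=\mathbb E\,v(0,Y_1)+\frac12\int_0^1\mathbb E\,T(1-s,Y_s)\,ds. \tag{7}$$

Suppose that $G$ is bipartite. Its bipartition lifts to $\tilde G$, and each fiber lies within one side. By (6), applied to $\tilde G$, we have $T\le0$. Both terms on the right of (7) are then non-positive, and the limit $\delta\to0$ proves (1).

Now let $G$ be arbitrary and take $\tilde G=\hat G$. This graph has vertices $(i,\pm)$, with $(i,+)$ joined to $(j,-)$ whenever $A_{ij}=1$. It is bipartite, and the two points of each fiber lie on opposite sides. So (6) gives $T\ge0$.

The exchange of $+$ and $-$ is a symmetry of $\hat G$. Hence $b(t,y)$ is constant on fibers whenever $y$ is. The noise is also constant on fibers, so $Y_s$ has this property at all times and $v(0,Y_1)=0$. The right side of (7) is now non-negative, and the limit $\delta\to0$ proves (2).

## III. A few examples

Consider first the ring $C_N$. Mapping the couplings monotonically to uniform variables on $[0,1]$ turns the probability (4) into the trace of the $N$th power of the kernel $\mathbf 1(x+y>1)$. Its eigenfunctions are $\sin\omega_jx$, with $\omega_j=(j+\frac12)\pi$, and its eigenvalues are $(-1)^j/\omega_j$. In agreement with [1], this gives

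$$\langle N_s\rangle=\left(\frac4\pi\right)^Nz_N,\qquad z_N=\sum_{j\ge0}\frac{(-1)^{jN}}{(2j+1)^N}.$$

For even $N$, the numbers $z_N$ exceed one and decrease with $N$. For odd $N\ge5$ we have $1>z_N>1-3^{-5}>z_3=\pi^3/32$. So the square has the largest $f$ among rings, and the triangle the smallest. Since $\ln\langle N_s\rangle$ is additive over components, this proves (3) for $K=2$. The hexagon covers the triangle and has a larger $f$, which shows that (1) fails without bipartiteness.

For lattices and ladders, the large-volume limit $f_*$ exists and is the same for free and periodic boundaries. Indeed, the events $X_i>0$ are increasing in the couplings, so by Harris's inequality [12] dropping one of them changes (4) by at most a factor of two. Dropping them along widely spaced walls cuts the system into independent identical boxes, at an arbitrarily small cost per spin.

Inequality (1) therefore passes to the limit. For example, every periodic box $C_L^d$ of even side $L\ge4$ gives an upper bound

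$$f_*(\mathbb Z^d)\le f(C_L^d).$$

The ladders of [6] are the Cartesian products of a cube $Q_r$ with an infinite line. Since $Q_{2d-2}=C_4^{d-1}$, reducing $d-1$ coordinates modulo four shows that

$$f_*(\mathbb Z^d)\le f_*(Q_{2d-2}\times\mathbb Z). \tag{8}$$

For $d=2$, the right side refers to the graph called the 3D ladder in [6]. Table I of that paper lists $0.21808(2)$ for the square lattice and $0.21799(2)$ for this ladder. These values violate (8), so at least one of them is off by more than its quoted error.

The same table places each Cayley tree below the lattices and ladders of the same degree. This agrees with (1), since those graphs are bipartite and have covers of arbitrarily large girth.

## IV. Regular graphs of large degree

A regular graph may differ from a union of extremal graphs in only a few edges out of arbitrarily many. An asymptotic formula for $f$ with a fixed error per spin cannot decide such a comparison. To prove (3) we need an error proportional to the number of edges that have been changed.

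Let $\mathcal M_K$ be the set of symmetric $N\times N$ matrices with zero diagonal, entries in $[0,1/K]$ and row sums one. This set is convex and contains $M=A/K$ for every $K$-regular graph on $N$ vertices. For $M\in\mathcal M_K$, let $Z(M)=\Pr(X_i>0\text{ for all }i)$, where $X$ is centered Gaussian with covariance $I+M$.

Put $\lambda=\phi/\Phi$, and let $p_*=0.506\ldots$ solve the SK saddle-point equation $p_*=\lambda(p_*)$. Define

$$\kappa=2p_*^2=0.512\ldots,\qquad \Psi(M)=-\tfrac12\ln\det(I+\kappa M),\qquad \eta=\frac{(\ln K)^2}{K}.$$

We claim that there is an absolute constant $C$ such that, for all large $K$, all $N$ and all $M,M'\in\mathcal M_K$,

$$\left|\ln\frac{Z(M)}{Z(M')}-\Psi(M)+\Psi(M')\right|\le C\eta^2\|M-M'\|_1 . \tag{9}$$

Here $\|\cdot\|_1$ is the sum of the absolute values of the entries.

To avoid singular covariances, multiply both matrices by $g\in[1-1/K,1)$, the auxiliary parameter of [6]. Our estimates are uniform in $g$, and (9) follows by continuity as $g\to1$.

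From now on $p$ and $-H$ denote the gradient and the Hessian at $m=0$ of $\ln\Pr(X_i+m_i>0\text{ for all }i)$. In Appendix B we prove that, for $M\in g\mathcal M_K$,

$$p_i=p_*+O(\eta),\qquad H_{ij}=\Gamma_{ij}+O(\eta/K)\quad(i\ne j), \tag{10}$$

where $\Gamma=\kappa(I+\kappa M)^{-1}$ and the implied constants are absolute.

Set $\Delta=M-M'$. Along the segment $M'+s\Delta$, the heat equation and the definition of $\Psi$ give

$$\frac{d\ln Z}{ds}=\frac12\sum_{i\ne j}\Delta_{ij}(p_ip_j-H_{ij}),\qquad \frac{d\Psi}{ds}=-\frac12\sum_{i\ne j}\Delta_{ij}\Gamma_{ij}.$$

The rows and columns of $\Delta$ sum to zero, so $p_ip_j$ may be replaced by $(p_i-p_*)(p_j-p_*)$. By (10), the two derivatives differ by $O(\eta^2)\|\Delta\|_1$. Integration proves (9).

We shall also need a way of dividing a graph into blocks. Let $V$ be a set whose size is divisible by $k$. Let $S_i$, $i\in V$, be sets of size $k$, with no element belonging to more than $k$ of them. Let $P$ be a symmetric matrix indexed by $V$, with entries in $[0,1/k]$ and row sums one. Put

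$$D=\frac1k\sum_{i,j}P_{ij}\,|S_i\setminus S_j| .$$

In Appendix C we show that $V$ has a partition into blocks of size exactly $k$ for which

$$\operatorname{cut}(P)\equiv\sum_{i,j\text{ in different blocks}}P_{ij}\le10D. \tag{11}$$

Both sums run over ordered pairs.

## V. Complete graphs

We now prove the lower bound in (3). Replacing $G$ by several disjoint copies does not change $f$, so we may assume that $k=K+1$ divides $N$.

Let $S_i$ consist of $i$ and its neighbors, and set

$$W=\sum_{i,j}A_{ij}|S_i\setminus S_j|=NK(K-1)-\operatorname{tr}A^3 .$$

This number is positive unless $G$ is a union of complete graphs.

Apply (11) to $P=(I+A)/k$, for which $D=W/k^2$. At most $5W/k$ edges of $G$ join different blocks. Let $G_0$ be the union of the complete graphs on the blocks, and $M_0$ its matrix. Since $G$ and $G_0$ have equally many edges,

$$\|M-M_0\|_1\le20W/K^2. \tag{12}$$

Next write $\Psi(M)=\operatorname{tr}\psi(M)$, with $\psi(x)=-\frac12\ln(1+\kappa x)$. Let $q$ be the quadratic polynomial that agrees with $\psi$ at $1$ and is tangent to it at $-1/K$. On $[-1,1]$ we have $\psi'''\le-\kappa^3/8$, so the remainder formula for interpolation gives

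$$\psi(x)-q(x)\ge\frac{\kappa^3}{48}\left(x+\frac1K\right)^2(1-x).$$

Both sides vanish at the eigenvalues $1$ and $-1/K$ of $M_0$. Moreover, $\operatorname{tr}M^r=\operatorname{tr}M_0^r$ for $r=0,1,2$. Summing over the eigenvalues of $M$, we obtain

$$\Psi(M)-\Psi(M_0)\ge\frac{\kappa^3}{48}\left(\operatorname{tr}M_0^3-\operatorname{tr}M^3\right)=\frac{\kappa^3W}{48K^3}.$$

Together with (9) and (12), this yields

$$N\left[f(G)-f(\mathcal K_{K+1})\right]\ge\left(\frac{\kappa^3}{48}-20CK\eta^2\right)\frac W{K^3}.$$

Since $K\eta^2\to0$, the factor in parentheses is positive for large $K$. This proves the lower bound and its case of equality.

## VI. Complete bipartite graphs

For the upper bound, (2) allows us to replace $G$ by $\hat G$. This creates no new cases of equality. A bipartite component of $G$ lifts to two copies of itself. Any other component lifts to a connected graph with at least $2K+2$ vertices, which cannot be $\mathcal K_{K,K}$.

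So let $G$ be bipartite, with sides $V_1,V_2$ of size $N/2$. After taking copies, we may assume that $K$ divides $N/2$. For $i,j\in V_1$, let $S_i$ be the set of neighbors of $i$, and put $P_{ij}=|S_i\cap S_j|/K^2$. The hypotheses of (11) hold with $k=K$, and

$$D=\sum_{i,j}P_{ij}(1-KP_{ij})=\tfrac12\left(N-K\operatorname{tr}M^4\right).$$

This vanishes only if any two sets $S_i$ are equal or disjoint, that is, only if $G$ is a union of copies of $\mathcal K_{K,K}$.

Divide $V_1$ into blocks according to (11). We must attach exactly $K$ vertices of $V_2$ to each block. Let $n_{aQ}$ be the number of neighbors of $a\in V_2$ in the block $Q$. Attaching $a$ to $Q$ leaves $K-n_{aQ}$ of its edges running to other blocks, and we call this number the cost.

The fractional assignment with weights $n_{aQ}/K$ gives total weight one to each vertex and $K$ to each block. Its cost is

$$\frac1K\sum_{a,Q}n_{aQ}(K-n_{aQ})=K\operatorname{cut}(P)\le10KD .$$

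A transportation polytope with integer margins has integer vertices, so some integral assignment costs no more. It defines a union $G_0$ of copies of $\mathcal K_{K,K}$ which contains all but at most $10KD$ edges of $G$. Hence

$$\|M-M_0\|_1\le40D .$$

The odd powers of $M$ and $M_0$ have zero trace. For $r\ge1$, the even powers satisfy $\operatorname{tr}M^{2r}\le\operatorname{tr}M^2=N/K=\operatorname{tr}M_0^{2r}$. Expanding the logarithm and keeping only the term $r=2$, we get

$$\Psi(M_0)-\Psi(M)=\sum_{r\ge1}\frac{\kappa^{2r}}{4r}\left(\frac NK-\operatorname{tr}M^{2r}\right)\ge\frac{\kappa^4D}{4K}.$$

By (9),

$$N\left[f(\mathcal K_{K,K})-f(G)\right]\ge\left(\frac{\kappa^4}4-40CK\eta^2\right)\frac DK .$$

The factor in parentheses is again positive for large $K$, which completes the proof of (3).

We can also find the width of the interval (3). Apply (9) to equally large unions of the two extremal graphs, for which $\|M-M'\|_1\le2N$. Their spectra give

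$$f(\mathcal K_{K,K})-f(\mathcal K_{K+1})=\frac{\operatorname{artanh}\kappa-\kappa}{2K}+O(\eta^2)\approx\frac{0.027}K. \tag{13}$$

## VII. Conclusion

The small differences between graphs of equal degree found in [6] obey exact inequalities. Unwinding the loops of a bipartite graph cannot increase $f$, and passing to the bipartite double cover cannot decrease it. Both facts follow from the sign rule (6) and hold at all degrees. For large degree, the two extreme graphs are the complete graph and the complete bipartite graph, and (13) measures the whole range left to the topology.

We have not tried to estimate $K_0$. We conjecture that (3) holds for every $K$, but the argument of Sec. IV does not reach small degrees. It would also be interesting to know whether (1) and (2) hold for non-Gaussian couplings or for $\langle\ln N_s\rangle$.

## Appendix A

Here we prove (6). The evolution equation for $H$ used below is familiar from the Polchinski flow [13], and the argument is of the type of Hamilton's maximum principle for systems [14].

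Put $U=-\ln w$, so that $0\le U''\le\delta^{-2}$. Let $z=m+\sqrt tX$. Differentiation gives

$$H_{ij}=\delta_{ij}\,\mathbb E_w U''(z_i)-\operatorname{Cov}_w\left(U'(z_i),U'(z_j)\right),$$

where the Gaussian measure is reweighted by $\prod_iw(z_i)$. Thus $H\preceq\delta^{-2}I$. By Prékopa's theorem [15], marginals of log-concave functions are log-concave, so $H\succeq0$. In particular $H$ is bounded.

Differentiating (5) twice in $m$, we find

$$\partial_tH=\mathcal LH-H\Sigma H,\qquad \mathcal L=\tfrac12\sum_{k,l}\Sigma_{kl}\partial_k\partial_l+(\Sigma p)\cdot\nabla ,$$

where $\mathcal L$ acts on each entry separately. Multiplication by $\Sigma$ gives $\partial_tR=\mathcal LR-R^2$. For $r_{ij}=s_is_jR_{ij}$ with $i\ne j$, this becomes

$$\partial_tr_{ij}=\mathcal Lr_{ij}-(r_{ii}+r_{jj})\,r_{ij}-\sum_{k\ne i,j}r_{ik}r_{kj}. \tag{A1}$$

Initially $r_{ij}=s_is_jM_{ij}U''(m_j)\le0$, because edges join opposite sides.

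Let $c$ bound all $|r_{ij}|$, and define

$$\epsilon(t)=\sup_m\max_{i\ne j}\max\{r_{ij}(t,m),0\}.$$

A product $r_{ik}r_{kj}$ is negative only if one of its factors is positive. So the last term of (A1), including its sign, is at most $Nc\,\epsilon(t)$.

The drift of $\mathcal L$ is Lipschitz and $r$ is bounded, so the Feynman–Kac formula applies to (A1), with potential $r_{ii}+r_{jj}$. The initial data contribute a non-positive amount. Therefore

$$\epsilon(t)\le Nc\,e^{2c}\int_0^t\epsilon(s)\,ds,\qquad 0\le t\le1 .$$

Gronwall's inequality gives $\epsilon=0$, which is (6).

## Appendix B

Here we prove (10) by a cavity recursion. Throughout, $M\in g\mathcal M_K$, $\Sigma=I+M$, $K$ is large, and all implied constants are absolute.

The probability density $\lambda(h)e^{hx-x^2/2}$ on $x\ge0$ has mean $h+\lambda(h)$ and variance $1+\lambda'(h)$, where $\lambda'=-\lambda\,(h+\lambda)$. Thus $-1<\lambda'<0$ and $\lambda'(p_*)=-\kappa$. Fix a number $\theta$ with

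$$\max_{|h|\le4}|\lambda'(h)|<\theta<1 .$$

Let $B=\ln K$, and let $L=O(\ln K)$ be the least integer with $\theta^L\le K^{-2}$.

*Pinned systems.* A system of level $\ell\le3L$ is obtained by conditioning on $X_S=x_S$, where $S$ is a set of $\ell$ sites and $x_S\in[0,B]^S$. The other sites are called free. Their fields are Gaussian, with mean and covariance

$$\mu=M_{\cdot S}\Sigma_{SS}^{-1}x_S,\qquad \Sigma'=\Sigma-E,\qquad E=M_{\cdot S}\Sigma_{SS}^{-1}M_{S\cdot}.$$

The row sums of $M_{SS}$ are at most $3L/K$, so the absolute row sums of $\Sigma_{SS}^{-1}$ are at most two. It follows that

$$|\mu_i|\le\frac{6L}K\|x_S\|_\infty=O(\eta),\qquad E_{ij}=O(\eta/K),\qquad \sum_j|E_{ij}|=O(\eta). \tag{B1}$$

Let $F(m)$ be the conditional probability that $X_k+m_k>0$ at all free sites. We define $p$ and $H$ from $\ln F$ at $m=0$ as before. Then $p_k\ge0$, and $H\succeq0$ by Prékopa's theorem.

Fix a free site $i$. A superscript $x$ will indicate that $X_i=x$ has been pinned as well. If $\phi_i$ is the Gaussian density with mean $\mu_i$ and variance $\Sigma'_{ii}$, then

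$$F(m)=\int_{-m_i}^\infty\phi_i(x)F^x(m)\,dx,\qquad F^x(m)=F^0(m+xb).$$

Here $b_k=\Sigma'_{ki}/\Sigma'_{ii}$ for free $k\ne i$. By (B1),

$$b_k-M_{ik}=O(\eta/K),\qquad\sum_k|b_k-M_{ik}|=O(\eta),\qquad \sum_{k\text{ free}}M_{ik}=1-O(\eta). \tag{B2}$$

Let $\rho(x)=\phi_i(x)F^x(0)/F(0)$. This is the density of $X_i$ on $[0,\infty)$, given that all free fields are positive. Put

$$h(x)=x+(\ln\rho)'(x)=x-\frac{x-\mu_i}{\Sigma'_{ii}}+b\cdot p^x .$$

Differentiating the formulas for $F$ and $F^x$ gives, for free $j\ne i$,

$$p_i=\rho(0),\qquad H_{ii}=p_i\left(p_i+h(0)\right), \tag{B3}$$

$$p_j=\int_0^\infty\rho(x)\,p_j^x\,dx,\qquad H_{ij}=p_i\left(p_j-p_j^0\right),\qquad \partial_xp^x=-H^xb. \tag{B4}$$

Since $\Sigma'_{ii}\le1$ and $H^x\succeq0$, the function $h$ is non-increasing.

*A rough bound.* The density $\rho$ is log-concave, so its hazard rate is non-decreasing and its mean is at most $1/\rho(0)$. Gaussian integration by parts shows that this mean equals $\mu_i+(\Sigma'p)_i$.

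At a site where $p_i$ is largest, (B1) and $M_{ij}\ge0$ imply $(\Sigma'p)_i\ge p_i/2$. Thus $p_i(p_i/2-\|\mu\|_\infty)\le1$, and so $p_i\le2+2\|\mu\|_\infty$. This argument holds for arbitrary pinned values. Consequently $p_k\le3$ at all levels up to $3L$. At levels below $3L$ we also have $p_k^x\le3+x$ for every $x\ge0$, and $|H_{ij}|\le9$ for $i\ne j$ by (B4).

*The gradient.* Let $\alpha_\ell\le 3-p_*$ be the supremum of $|p_k-p_*|$ over all systems of level $\ell$ and all free sites. For $\ell<3L$ and $0\le x\le B$, (B1) and (B2) give

$$h_-\le h(x)\le h_+,\qquad h_\pm=p_*\pm\left(\alpha_{\ell+1}+O(\eta)\right)\in[-4,4].$$

The upper bound extends to all $x\ge0$ by monotonicity. Hence $\rho(x)\le3e^{4x-x^2/2}$, and

$$\int_B^\infty(3+x)\rho(x)\,dx=O(K^{-3}). \tag{B5}$$

The normalization of $\rho$ reads

$$\frac1{p_i}=\int_0^\infty\exp\left(-\frac{x^2}2+\int_0^xh(y)\,dy\right)dx .$$

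It shows that $\lambda(h_+)\le p_i\le\lambda(h_-)+O(K^{-3})$. Since $\lambda(p_*)=p_*$, we obtain

$$\alpha_\ell\le\theta\alpha_{\ell+1}+O(\eta).$$

After $L$ iterations, $\alpha_\ell=O(\eta)$ for every $\ell\le2L$. At level zero this is the first part of (10).

At levels below $2L$ we now know that $h=p_*+O(\eta)$ on $[0,B]$. So $\rho(x)=p_i\,e^{-x^2/2+p_*x+O(\eta x)}$ on this interval. Together with (B3), this gives

$$H_{ii}=\kappa+O(\eta),\qquad p_i\int_0^Bx\rho(x)\,dx=\kappa+O(\eta). \tag{B6}$$

*The Hessian.* Let $\beta_\ell$ be the supremum of $|H_{ij}-\Gamma_{ij}|$ over systems of level $\ell$ and distinct free sites $i,j$. The matrix $\Gamma$ is always that of the unpinned system.

The entries of $M^r$ are at most $1/K$ for every $r\ge1$. The geometric series for $\Gamma$ therefore gives

$$\Gamma_{kj}=\kappa\delta_{kj}+O(1/K),\qquad \Gamma_{ij}=-\kappa(M\Gamma)_{ij}\quad(i\ne j). \tag{B7}$$

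In particular $\beta_L\le10$.

Take $\ell<L$. By (B4) and (B5),

$$H_{ij}=-p_i\int_0^B\rho(x)\int_0^x(H^yb)_j\,dy\,dx+O(K^{-3}). \tag{B8}$$

We split the integrand as

$$(H^yb)_j=\sum_kb_k\Gamma_{kj}+b_j\left(H^y_{jj}-\Gamma_{jj}\right)+\sum_{k\ne j}b_k\left(H^y_{kj}-\Gamma_{kj}\right),$$

with sums over free $k\ne i$.

By (B2) and (B7), the first term equals $(M\Gamma)_{ij}+O(\eta/K)$. The pinned sites, which are missing from it, contribute only $O(L/K^2)$ to $(M\Gamma)_{ij}$. The second term is $O(\eta/K)$ by (B6). The third has absolute value at most $(1+O(\eta))\beta_{\ell+1}$.

Inserting these estimates into (B8), and using (B6) and (B7), we get

$$\beta_\ell\le\left(\kappa+O(\eta)\right)\beta_{\ell+1}+O(\eta/K)\le\theta\beta_{\ell+1}+O(\eta/K).$$

Thus $\beta_0\le10\,\theta^L+O(\eta/K)=O(\eta/K)$, which is the second part of (10).

## Appendix C

Here we prove (11). We begin with Broder's min-wise hashing [16]. Order the elements of $\bigcup_iS_i$ at random, and put $i$ and $j$ in the same group when $S_i$ and $S_j$ have the same first element. Every group has at most $k$ members. The probability that $i$ and $j$ are separated is

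$$\frac{|S_i\triangle S_j|}{|S_i\cup S_j|}\le\frac{2|S_i\setminus S_j|}k .$$

Some ordering therefore produces groups whose cut $c$ is at most $2D$.

It remains to correct the sizes. The rows of $P$ belonging to a group of size $s$ contribute at least $s(1-s/k)\ge\frac12\min(s,k-s)$ to the cut. Hence

$$\sum_{\text{groups}}\min(s,k-s)\le2c .$$

Dissolve every group with $s<k/2$, and let $r$ be the number of remaining groups. If $r>|V|/k$, dissolve $r-|V|/k$ of those as well. They contain at most $rk-|V|\le\sum_{s\ge k/2}(k-s)$ points. Altogether at most $2c$ points have been released.

Use the released points to fill the surviving groups to size $k$, and form new blocks from the rest. Each released point adds at most two to the cut. The final cut is therefore at most $5c\le10D$.
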